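# A LEAST SQUARES PROOF OF NOZAWA'S DUALITY THEOREM FOR HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and setting of the problem

Duality for homogeneous programs goes back to Eisenberg [3]. Gwinner [5] established it on general convex cones under a closedness condition, and Nozawa [9] weakened that condition. Nozawa selects a point on every ray by the axiom of choice and builds a pair of infinite linear programs on these points. He then shows that they have the same values as the original programs, and applies the duality theorem of Kretschmer [8].

In this note we prove Nozawa's theorem directly, by minimizing the sum of the squares of finitely many constraint violations. The only existence result needed is that a nonempty closed subset of a Euclidean space has a point of least norm.

To be precise, let $X$ and $Y$ be convex cones containing the origin in two real linear spaces, and let $f$, $g$, $h$ be real functions on $X$, $Y$, $X\times Y$. We suppose throughout that $f$ and every $h(x,\cdot)$ are sublinear (convex and positively homogeneous), while $g$ and every $h(\cdot,y)$ are superlinear (concave and positively homogeneous). In particular, all of these vanish at the origin. The primal and dual problems are

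$$
\text{(PHP)}\qquad M=\inf_{x\in V}f(x),\qquad V=\{x\in X;\ h(x,\cdot)\ge g\ \text{ on } Y\},
$$

$$
\text{(DHP)}\qquad M^*=\sup_{y\in W}g(y),\qquad W=\{y\in Y;\ h(\cdot,y)\le f\ \text{ on } X\},
$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. For $x\in V$ and $y\in W$ we have $g(y)\le h(x,y)\le f(x)$. Hence $M^*\le M$, and both values are finite if $V$ and $W$ are nonempty.

Let $H$ be the space of positively homogeneous real functions on $Y$, with the topology of pointwise convergence, and put

$$
G=\{(v,q)\in H\times R;\ v\le h(x,\cdot)\ \text{ and }\ f(x)\le q\ \text{ for some } x\in X\}.
$$

The result to be proved is [9; Theorem 3.3]:

**Theorem 1.1** (Nozawa). *If $V\neq\emptyset$, $W\neq\emptyset$ and $G$ is closed in $H\times R$, then $M=M^*$ and the infimum in PHP is attained.*

The whole proof is in §2. In §3 we check that $G$ is Nozawa's key set written without rays, so that the hypothesis is exactly his. In §4 we recover his comparison with Gwinner's condition.

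The ingredients are classical. Lemma 2.1 is an asymptotic duality statement of the kind introduced by Duffin [2], and its first half is a theorem of the alternative in the manner of Fan, Glicksberg and Hoffman [4]. The nearest point argument is familiar from proofs of Farkas' lemma (see Kager [6]), and sums of squares of positive parts were used for games by Brown and von Neumann [1]. Adding a dual feasible point to deal with a possibly vanishing multiplier is also standard; for linear programs see Khanh, Khoa and Mo [7; proof of Theorem 3.1].

What we contribute is their direct application to PHP, which removes both the linear programs and Kretschmer's theorem. One could also bypass the linear programs by separating $(g,M^*)$ from $G$. That requires the Hahn–Banach theorem, a description of the continuous linear functionals on $H$, and a check of the signs of their coefficients. None of these steps occurs below: the multipliers are the violations themselves, and truncation of $g$ supplies the required points of $G$.

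## 2. Proof of the duality theorem

For a vector $u$ in a Euclidean space, let $|u|$ be its norm and $u^+$ its coordinatewise positive part. Note that $u\le u'$ (coordinatewise) implies $|u^+|\le|u'|$.

**Lemma 2.1.** *Suppose that $M^*$ is finite. Given $y_1,\dots,y_n\in Y$ and $\varepsilon>0$, there is $x\in X$ with*

$$
f(x)<M^*+\varepsilon\qquad\text{and}\qquad h(x,y_i)>g(y_i)-\varepsilon\quad(1\le i\le n).
$$

Proof. Each coordinate of

$$
d(x)=\bigl(f(x)-M^*,\ g(y_1)-h(x,y_1),\ \dots,\ g(y_n)-h(x,y_n)\bigr)
$$

is a convex function on $X$. Let $a=(a_0,\dots,a_n)$ be a point of least norm in the closure of $P=\{d(x)^+;\ x\in X\}$. Then $a\ge0$, and we have to show that $a=0$.

Let $x\in X$, $0<t<1$ and $p=d(x')^+\in P$. By convexity, $d((1-t)x'+tx)\le(1-t)p+t\,d(x)$, so that

$$
|a|\le|(1-t)p+t\,d(x)|.
$$

By continuity this also holds for $p=a$. Squaring, we get $0\le 2t\,a\cdot(d(x)-a)+t^2|d(x)-a|^2$, and $t\to0$ gives $|a|^2\le a\cdot d(x)$. Put $y=\sum_{i=1}^n a_iy_i\in Y$. Since $g-h(x,\cdot)$ is superlinear, it follows that

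$$
|a|^2\le g(y)-a_0M^*+\bigl[a_0f(x)-h(x,y)\bigr]\qquad\text{for all }x\in X.\tag{1}
$$

The bracket is positively homogeneous in $x$ and bounded below, hence nonnegative. For every $w\in W$ we therefore have $h(\cdot,y+w)\le(a_0+1)f$, that is, $(y+w)/(a_0+1)\in W$. Thus

$$
g(y)+g(w)\le g(y+w)\le(a_0+1)M^*.
$$

Taking the supremum over $w\in W$ gives $g(y)\le a_0M^*$. Now (1) with $x=0$ shows that $a=0$. ∎

Proof of Theorem 1.1. Given $y_1,\dots,y_n\in Y$ and $\varepsilon>0$, take $x$ from Lemma 2.1 and set

$$
v=\min\{g,h(x,\cdot)\},\qquad q=\max\{M^*,f(x)\}.
$$

Then $(v,q)\in G$, $|q-M^*|<\varepsilon$, and $|v(y_i)-g(y_i)|<\varepsilon$ for each $i$. So every neighborhood of $(g,M^*)$ meets $G$. As $G$ is closed, $(g,M^*)\in G$. This says that some $x\in V$ satisfies $f(x)\le M^*$. Since $M^*\le M\le f(x)$, we conclude that $f(x)=M=M^*$. ∎

## 3. Relation between $G$ and Nozawa's key set

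Rays are needed only to read the hypothesis as it is stated in [9]. Let $X_0\subset X$ and $Y_0\subset Y$ consist of the representatives chosen there, one on each nonzero ray. The space $\tilde E_Y$ of [9] is then $R^{Y_0}$. It is paired with the finitely supported functions, so its weak topology is the product topology.

The key set of [9; §2], which we denote by $\tilde G$, consists by definition of those $(v,q)\in R^{Y_0}\times R$ for which

$$
v\le\sum_j s_jh(x_j,\cdot)\ \text{ on }Y_0,\qquad q\ge\sum_j s_jf(x_j)\tag{2}
$$

for some finite family of points $x_j\in X_0$ and numbers $s_j\ge0$.

**Lemma 3.1.** *$\tilde G$ is closed in $R^{Y_0}\times R$ if and only if $G$ is closed in $H\times R$.*

Proof. Each function on $Y_0$ has a unique positively homogeneous extension to $Y$, given by $v(sy)=sv(y)$ for $s\ge0$ and $y\in Y_0$. This identifies $R^{Y_0}$ with $H$, both in topology and in order. If (2) holds, then $x=\sum_j s_jx_j$ satisfies $v\le h(x,\cdot)$ and $f(x)\le q$, by superlinearity and sublinearity. Conversely, these two inequalities for some $x\in X$ give (2) with at most one term, since $x$ is zero or a positive multiple of a point of $X_0$. Thus $\tilde G$ is identified with $G$. ∎

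## 4. Comparison with Gwinner's condition

Gwinner's theorem ([5; §8], as quoted in [9; Theorem 1.1]) has the form of Theorem 1.1, with the closedness of $G$ replaced by that of

$$
C=\{u\in R^Y;\ u\ge f(x)-h(x,\cdot)\ \text{ for some }x\in X\}
$$

in the product topology. The two conditions are compared in [9; Theorem 4.1]. With the present description of $G$, Nozawa's argument reduces to a change of variables.

**Theorem 4.1** (Nozawa). *$G$ is closed in $H\times R$ if and only if $C\cap(H+R)$ is closed in $R^Y$.*

Proof. The set $H+R=\{u\in R^Y;\ u-u(0)\in H\}$ is closed in $R^Y$. The map $(v,q)\mapsto q-v$ is a homeomorphism of $H\times R$ onto it, with inverse $u\mapsto(u(0)-u,\,u(0))$. For $x\in X$, the inequality $q-v\ge f(x)-h(x,\cdot)$ holds on $Y$ exactly when $q\ge f(x)$ and $v\le h(x,\cdot)$. Indeed, sufficiency is clear, and necessity follows by evaluating at $0$, and at $ty$ with $t\to\infty$. Hence the homeomorphism carries $G$ onto $C\cap(H+R)$. ∎

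**Corollary** (Gwinner). *If $V\neq\emptyset$, $W\neq\emptyset$ and $C$ is closed in $R^Y$, then $M=M^*$ and the infimum in PHP is attained.*

Proof. The set $C\cap(H+R)$ is closed, so Theorems 4.1 and 1.1 apply. ∎
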